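# Multi-terminal Erasure Source-Broadcast with Feedback: The Threshold for Point-to-Point Optimality with Long Packets

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary source is sent to $K$ users over a memoryless erasure broadcast channel whose past erasures are known to all terminals. Each channel use carries an $L$-bit packet, and each user must recover a prescribed fraction of the source bits. We ask when every user can finish as early as it would if it were alone.

We show that this is decided by a finite linear program describing the retransmission of a single bit. Its feasibility is necessary for every $K$, every erasure law, every fixed $L$ and all codes, linear or not. Conversely, suppose that it is feasible and that each user is sometimes the only one erased. Then the demands, scaled by any factor below one, can be met at exactly the point-to-point latencies for all sufficiently large $L$.

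When $L$ is a multiple of a constant depending only on $K$, we also characterize when users can be optimal at all times, and the channels on which the point-to-point bound is tight for all demands. For $L=1$, we characterize these channels in closed form when erasures are independent and all users but the weakest have the same erasure rate.

## I. Introduction

This paper concerns erasure source-broadcast with feedback to an arbitrary number of users. User $i$ has erasure rate $\epsilon_i$ and must recover a fraction $1-d_i$ of a binary source. Alone, it would need latency $w_i=(1-d_i)/(1-\epsilon_i)$. Tan, Mahdaviani and Khisti showed that two users can always attain these latencies together [2]. For three users, they obtained sufficient conditions from a queue-based scheme and a chaining algorithm, but no outer bound beyond the point-to-point one [1].

We give a criterion for any number of users and any demands. Consider repeating one uncoded bit, and using feedback to decide when to pause and when to stop. Our main result, Theorem 4, states that all users can be optimal only if such a *retransmission rule* delivers the bit with the required probabilities and satisfies a set of cut conditions. It also states that any such rule yields optimal codes for slightly smaller demands, provided that packets are long and each user is sometimes the only one erased. Under these assumptions, one linear program locates the threshold of optimality along each ray of demands.

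The model of [1] has one-bit packets. All our necessary conditions apply to it. Our sufficient conditions use packets containing several source bits, except in Corollary 1.

Two earlier lines of work are close to ours. The first organizes transmissions by queues indexed by sets of users [1], [3], or studies the decoding delay of online network codes [4]. These works do not say what an arbitrary block code can do for partial demands. The second derives source-broadcast outer bounds from an auxiliary source [5], [6], or from the structure of linear or systematic codes [7]. Those bounds compare two users without feedback. By [2], no comparison of two users can reveal the obstruction studied here.

Our outer bound introduces a fictitious observer who knows nearly all source bits and sees a few packets. We extract a retransmission rule from the way the packets depend on one of the remaining bits. Conditioning on most other bits is familiar from EXIT analysis [8], adding a few random observations is related to pinning [9], and we use Föllmer's change of measure by a supermartingale [10]. Our codes combine the queues of [1], [3] with the partial-clique codes of [11]. The superposition of random linear combinations on retransmissions is taken from [2].

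## II. System Model

The source $S=(S_1,\dots,S_N)$ consists of independent equiprobable bits, and the users are $\mathcal U=\{1,\dots,K\}$. In slot $t$, the packet $X_t\in\{0,1\}^L$ is erased at a set of users $Z_t\subseteq\mathcal U$ and received by the others. The *patterns* $Z_t$ are i.i.d. and independent of $S$, with an arbitrary law $P$ whose support is $\mathcal Z$. We write $\epsilon_i=\Pr(i\in Z_t)$ and assume $p_i\triangleq1-\epsilon_i>0$. Logarithms are binary, and $h$ is the binary entropy function.

**Definition 1.** A code consists of encoding functions $X_t=f_t(S,Z^{t-1})$. At *latency* $u$, user $i$ knows the patterns of the first $\lfloor uN/L\rfloor$ slots and the packets it received in them. We let $R_i(u)$ be the expected fraction of source bits whose values this observation determines.

The mutual information between $S$ and the observation lies between $NR_i(u)$ and $Np_iu$. Hence
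$$R_i(u)\le\min(1,p_iu).\tag{1}$$
Given demands $r_i=1-d_i\in(0,1]$, put $w_i=r_i/p_i$ and $w^+=\max_iw_i$. In what follows, $N\to\infty$ with $L$ fixed.

**Definition 2.** A sequence of codes is *point-to-point optimal* for $\mathbf r$ if $R_i(w_i)\to r_i$ for every $i$. It is *optimal at all times* if $R_i(u)\to p_iu$ for every $i$ and every $u\le w_i$.

**Definition 3.** Latency $w$ is *achievable* for $\mathbf r$ if some sequence of codes has $\liminf R_i(w)\ge r_i$ for every $i$.

Point-to-point optimality implies that $w^+$, the outer bound of [1], is achievable.

### A. Organization of Paper

Section III defines retransmission rules and builds two coding schemes from them. Section IV proves the outer bound and analyzes the schemes. Section V gives examples. The lemmas supporting the outer bound are in the Appendix.

## III. Coding for $K$ Users

### A. Retransmission Rules

Fix latencies $0=u_0<u_1<\dots<u_J$, and put $\Delta_j=u_j-u_{j-1}$ and $t_j=\lfloor u_jN/L\rfloor$. *Phase* $j$ consists of the slots $t_{j-1}<t\le t_j$. A slot of phase $j$ with pattern $z$ has *type* $(j,z)$. Let $\Omega=\{1,\dots,J\}\times\mathcal Z$, and define
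$$\Omega_{i,j}=\{(j',z)\in\Omega: j'\le j,\ i\notin z\},\qquad c(\mathcal E)=\sum_{(j,z)\in\mathcal E}\Delta_jP(z).$$
Thus $c(\mathcal E)$ is the normalized number of channel bits sent in slots with types in $\mathcal E$, and $c(\Omega_{i,j})=p_iu_j$.

A *retransmission rule* handles one bit. In each phase, it transmits the bit an almost surely finite number of times, possibly zero. Each transmission produces a fresh pattern with law $P$. The decision to transmit again or move to the next phase may depend on all earlier patterns and on private randomness. The *record* $\Xi\subseteq\Omega$ is the set of types that occurred, and we write
$$F(\mathcal E)=\Pr(\Xi\cap\mathcal E\ne\varnothing).$$

**Lemma 1.** The possible laws of $\Xi$ form a compact polytope. They are the vectors $\mu_J$ in the nonnegative solutions of
$$\mu_j(A)+x_j(A)=\mu_{j-1}(A)+\sum_{A',z:\ A'\cup\{(j,z)\}=A}x_j(A')P(z),\qquad A\subseteq\Omega,\ 1\le j\le J,\tag{2}$$
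where $\mu_0$ is the unit mass at $\varnothing$, and $x_j(A)=0$ whenever $A\supseteq\{j\}\times\mathcal Z$.

*Proof.* Given a rule, ignore transmissions made after every pattern has occurred in the current phase. The remaining number has finite mean. Let $x_j(A)$ be the expected number made in phase $j$ while the record is $A$, and let $\mu_j$ be the law of the record after phase $j$. Counting visits to $A$ gives (2).

Conversely, given a solution, transmit with probability $x_j(A)/(x_j(A)+\mu_j(A))$, with $0/0=0$, and otherwise end the phase. Induction on $j$ and $|A|$ shows that the expected number of visits to $A$ in phase $j$ is $x_j(A)+\mu_j(A)$. The record therefore has law $\mu_J$. ∎

Unless stated otherwise, $u_1,\dots,u_J$ are the distinct values among $w_1,\dots,w_K$. We write $w_i=u_{j(i)}$ and $\Omega_i=\Omega_{i,j(i)}$, and call user $i$ *active* in the phases $j\le j(i)$. Our criterion is the existence of a rule such that
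$$F(\Omega_i)=r_i\quad\text{and}\quad F(\mathcal E)\ge c(\mathcal E)\qquad\text{for all }i\in\mathcal U,\ \mathcal E\subseteq\Omega_i.\tag{3}$$
By Lemma 1, this is a finite linear feasibility problem. The equality says that user $i$ hears of exactly as many bits as it can decode. The inequalities say that each class of received slots involves enough different bits to avoid redundancy.

### B. Instantly Decodable Coding

Fix a rule. For each $U\subseteq\mathcal U$ containing an active user, let $y_j(U)$ be the expected number of phase-$j$ transmissions made while $U$ is exactly the set of users lacking the bit. For active $i$,
$$p_i\sum_{U\ni i}y_j(U)=F(\Omega_{i,j})-F(\Omega_{i,j-1}).\tag{4}$$
Suppose that the right side is at most $p_i\Delta_j$. Then $y_j/\Delta_j$ belongs to the polytope
$$\Big\{v\ge0:\ \sum_{U\ni i}v(U)\le1\text{ for all active }i\Big\}.$$

Let $\ell_K$ be the least common multiple of the nonzero determinants of $0$–$1$ matrices of order at most $K$. By Cramer's rule, $\ell_Kv$ is integral for every vertex $v$. Put $f=\lceil\log(K+1)\rceil$ and $L_K=f\ell_K$. We assume that $L_K$ divides $L$, and set $\ell=L/f$.

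Group the source bits into symbols of $\mathbb F_{2^f}$. Queue $Q_U$ holds symbols that the active users in $U$ still need and that the other active users know. Initially, all symbols are in $Q_{\mathcal U}$. Assign a vertex to each slot of phase $j$ so that the sum of the first $s$ vertices is $sy_j/\Delta_j+O(1)$.

In a slot with vertex $v$, take $\ell v(U)$ symbols from each $Q_U$. If a queue is short, first insert dummy symbols equal to zero. Send $\ell$ linear combinations of the chosen symbols. After pattern $z$, move each chosen symbol from $Q_U$ to $Q_{U\cap z}$.

Each active user needs at most $\ell$ of the chosen symbols. We choose the coefficients so that, for each such user, the corresponding columns are linearly independent. This is possible because a product of at most $K$ minors is a nonzero polynomial of degree at most $K<2^f$ in each variable. Every packet received by an active user is therefore decoded at once.

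### C. Non-Instantly-Decodable Coding

Condition (3) allows a user to keep unresolved equations for later, as in the chaining algorithm of [1]. Fix a rule satisfying (3), and let $0<\theta<1$. We describe a code for the demands $\theta\mathbf r$, so that phase $j$ now lasts for latency $\theta\Delta_j$. Choose $\alpha\in(0,\theta)$ with
$$\alpha+(\theta-\alpha)u_J<1.\tag{5}$$
The integers $k$ and $B$ below are chosen in Section IV-C. All random choices are shared by the terminals.

*1) Coded slots.* Truncate the rule by *abandoning* the bit for good if it would be transmitted more than $k$ times in some phase. The rule then consists of rounds $(j,s)$ with $s\le k$, in each of which the bit is either sent or silent.

Let $m_j=\lfloor L/\Delta_j\rfloor$. A *batch* is an array of $V=\prod_jm_j^k$ source bits, with one axis of length $m_j$ for each round $(j,s)$. A *group* consists of $B$ batches. We form $\lfloor\alpha N/(BV)\rfloor$ disjoint groups and serve them in turn in every phase.

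In phase $j$, a group is given $B+k-1$ stages of $V/m_j$ slots. In stage $b+s-1$, the lines of batch $b$ parallel to axis $(j,s)$ are assigned one to each slot. A slot thus carries at most $k$ lines, from different batches and different rounds. Every bit runs its own copy of the truncated rule, driven by the patterns of the slots containing it. The packet is a uniformly random binary linear function of the non-silent bits on the slot's lines.

*2) Repair slots.* User $i$ has *heard* a bit if the bit was non-silent in a coded slot that $i$ received while active. After the group's coded slots in phase $j(i)$, choose a smallest set of heard bits whose values would let user $i$ solve for all bits of the group that it has heard. Send them $L$ at a time, repeating each packet until user $i$ receives it.

*3) Uncoded slots.* Phase 1 begins with a preamble of latency $(\theta-\alpha)\Delta_1/2$, in which unused source bits are sent once, uncoded. Slots left over at the end of any phase are used in the same way.

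*4) Superposition.* For each $i$, select a set $\Gamma_i$ of preamble bits that were erased at user $i$ only. To every coded or repair packet, add a new uniformly random linear function of $\bigcup_i\Gamma_i$. User $i$ can cancel all of this except the contribution of $\Gamma_i$. Equations that would have been redundant now help it recover $\Gamma_i$.

## IV. Analysis

### A. Outer Bound

For nonempty $\mathcal E\subseteq\Omega$, let $T(\mathcal E)=t_j$, where $j$ is the last phase appearing in $\mathcal E$. Let $Y_{\mathcal E}$ consist of the patterns up to slot $T(\mathcal E)$ and the packets of all slots with types in $\mathcal E$. In particular, $Y_{\Omega_{i,j}}$ is the observation of user $i$ at latency $u_j$.

**Theorem 1.** Fix any $K$, $P$, $L$ and $0<u_1<\dots<u_J$. For every sequence of codes, there is a retransmission rule such that

1. $F(\mathcal E)\ge\liminf I(S;Y_{\mathcal E})/N$ for every nonempty $\mathcal E\subseteq\Omega$, and
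2. $F(\Omega_{i,j})=p_iu_j$ whenever $R_i(u_j)\to p_iu_j$.

*Proof.* The Appendix uses parameters $\eta,\lambda,\rho\in(0,1)$ and $\Lambda>0$. Lemma 3 constructs a rule from a code. Lemma 4 bounds $F(\Omega_{i,j})$ from above, and Lemma 5 bounds $F(\mathcal E)$ from below.

Given $\delta>0$, take $\eta$ and $\lambda$ small, then $\Lambda$ large, then $\rho$ small, and finally $N$ large. The two bounds give item 1, and the inequality "$\le$" in item 2, to within $\delta$. By the compactness in Lemma 1, some rule satisfies them exactly. The reverse inequality in item 2 follows from item 1, since $I(S;Y_{\Omega_{i,j}})\ge NR_i(u_j)$. ∎

### B. Analysis of Coding Scheme of Section III-B

**Lemma 2.** Let $g_i$ be the piecewise linear function with $g_i(0)=0$ and $g_i(u_j)=F(\Omega_{i,j})$. The scheme of Section III-B has $R_i(u)\ge g_i(u)-O(N^{-1/2})$ while user $i$ is active.

*Proof.* Let $U$ contain an active user. Let $q_U(t)$ be the length of $Q_U$ after slot $t$, minus the number of dummies inserted into $Q_U$ so far. Each increment of $q_U$ depends only on the slot's vertex and pattern, so the increments are independent and bounded.

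Up to $O(1)$, the mean of $q_U(t_j)$ is $N/f$ times the probability that the rule ends phase $j$ with exactly the users in $U$ lacking the bit. Between phase ends, the mean is linear up to $O(1)$. Hence $\mathbb Eq_U(t)\ge-O(1)$ throughout.

At most $\max_t(\ell-q_U(t))^+$ dummies are inserted into $Q_U$, and Doob's inequality bounds the mean of this by $O(\sqrt N)$. By (4), user $i$ decodes $Ng_i(u)/f-O(1)$ symbols on average by latency $u$. Each dummy is counted at most once among them. ∎

**Theorem 2.** For any $K$, $P$ and $L$, optimality at all times for $\mathbf r$ requires a rule with
$$F(\Omega_{i,j})=p_iu_j\qquad\text{for all }i\in\mathcal U,\ j\le j(i).\tag{6}$$
If $L_K$ divides $L$, such a rule is also sufficient, and the codes can be taken to be instantly decodable. If in addition $w_1=\dots=w_K$, the existence of such a rule is equivalent to point-to-point optimality.

*Proof.* Necessity is item 2 of Theorem 1. When $J=1$, that item uses only point-to-point optimality. For sufficiency, (6) makes the right side of (4) equal to $p_i\Delta_j$, and Lemma 2 applies with $g_i(u)=p_iu$. ∎

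Theorem 3 of [1] gives a condition under which three users achieve $w^+$ whatever their demands. We now characterize this property. A rule with one phase is a randomized stopping time $\sigma\ge0$ for the sequence of patterns. Let $\tau_i$ be the first index in that sequence at which user $i$ is not erased.

**Theorem 3.** For any $K$, $P$ and $L$, if $w^+$ is achievable for all demands, then for each $w\in\{1/p_1,\dots,1/p_K\}$ there is a stopping time with
$$\Pr(\tau_i\le\sigma)=\min(1,p_iw)\qquad\text{for all }i\in\mathcal U.\tag{7}$$
The converse holds if $L_K$ divides $L$.

*Proof.* For each such $w$, the demands $r_i=\min(1,p_iw)$ have $w^+=w$. Apply Theorem 1 with the single phase $u_1=w$. Item 2 gives (7) when $p_iw\le1$, and item 1 gives it otherwise.

Conversely, the right side of (7) is linear in $w$ between consecutive points of $\{0,1/p_1,\dots,1/p_K\}$. Mixing stopping times therefore gives (7) for every $w\le\max_i1/p_i$. Take $w=w^+$ and apply Lemma 2 with one phase in which all users are active. ∎

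### C. Analysis of Coding Scheme of Section III-C

**Theorem 4.** Fix any $K$, any erasure law $P$ and demands $\mathbf r\in(0,1]^K$.

1. If point-to-point optimal codes exist for $\mathbf r$ with some packet length $L\ge1$, then (2)–(3) is feasible.
2. Suppose that (2)–(3) is feasible and $P(\{i\})>0$ for every $i$. Then for each $\theta\in(0,1)$ and all sufficiently large $L$, there are linear codes that are point-to-point optimal for $\theta\mathbf r$.

*Proof of item 1.* Take the rule of Theorem 1, which has $F(\Omega_i)=r_i$. For $\mathcal E\subseteq\Omega_i$, the slots with types in $\Omega_i\setminus\mathcal E$ carry $N(r_i-c(\mathcal E))+O(1)$ bits on average. Hence
$$I(S;Y_{\mathcal E})\ge NR_i(w_i)-N(r_i-c(\mathcal E))-O(1)=Nc(\mathcal E)-o(N),$$
and so $F(\mathcal E)\ge c(\mathcal E)$.

*Proof of item 2.* Let $\gamma\in(0,1)$. The constants in $O(\gamma)$ depend only on $K$, $P$ and $\mathbf r$. Choose $k$ so that a bit is abandoned with probability at most $\gamma$. For all large $L$ and $B$, we have $L\le\gamma BV$, and a group's coded slots in phase $j$ contain between $BV\Delta_j$ and $(1+\gamma)BV\Delta_j$ channel bits. We first analyze one group and one user $i$, ignoring the superposition.

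*Crediting bits to slots.* The supply–demand theorem [12] states that the demands in a bipartite network with unlimited edge capacities can be met if each set of demand nodes asks for at most the total supply of its neighbours. Give each record $A$ supply $\Pr(\Xi=A)$, give each type $\omega\in\Omega_i$ demand $c(\{\omega\})$, and join them if $\omega\in A$. By (3), the demands can be met, and they exhaust the supply of all records meeting $\Omega_i$. Thus, whenever $\Xi\cap\Omega_i\ne\varnothing$, we can randomly select $\chi\in\Xi\cap\Omega_i$ so that
$$\Pr(\chi=(j,z))=\Delta_jP(z),\qquad(j,z)\in\Omega_i.$$
If the bit is not abandoned, *credit* it to its first transmission of type $\chi$. Each bit is credited with probability at least $r_i-\gamma$. Credits are used only in the analysis and may depend on the future.

Let $a(j,s,z)$ be the probability that a bit is credited to round $(j,s)$, given that this round has pattern $z$. Then $\sum_sa(j,s,z)\le\Delta_j$.

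The lines of a batch have independent patterns, and two bits on a line share no other line. So, given that a coded slot $t$ has type $(j,z)\in\Omega_i$, the number $C_t$ of bits credited to it is a sum of at most $k$ binomial variables with parameters $m_j$ and $a(j,s,z)$. Its mean is at most $m_j\Delta_j\le L$. For large $L$,
$$\mathbb E(C_t-L)^++1\le k\sqrt{m_j}+1\le\gamma L.\tag{8}$$

*Rank.* Condition on the patterns of the coded slots, the decisions of the rule and the credits. Process the received coded slots in order. Maintain an invertible submatrix $M_0$ whose rows come from processed slots and whose columns are credited to processed slots.

Adjoin the rows of the next slot $t$ and the columns credited to it, obtaining
$$\begin{pmatrix}M_0&M_1\\M_2&M_3\end{pmatrix}.$$
The block $M_3$ is uniform and independent of the other blocks. So $M_3-M_2M_0^{-1}M_1$ is a uniform $L\times C_t$ matrix, and we can enlarge $M_0$ by its rank.

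That rank has mean at least $\min(L,C_t)-1$. Indeed, the kernel on the shorter side has expected cardinality at most two, and hence expected dimension at most one.

By (8), the coded equations of user $i$ have expected rank at least $(r_i-O(\gamma))BV$. The user hears at most $r_iBV$ bits on average, so its expected number of repair bits is $O(\gamma)BV$. All repair slots of the group therefore contain $O(\gamma)BV$ channel bits on average.

*Removing the redundancy.* Let $M_i$ be the coefficient matrix, in the bits of all groups, of the coded and repair equations that user $i$ receives while active. Repairs meant for other users contribute unit vectors. After the user's own repairs, the row space of $M_i$ is therefore spanned by unit vectors.

The groups are i.i.d. By the law of large numbers and the preceding estimates,
$$\frac{\operatorname{rows}(M_i)-\operatorname{rank}(M_i)}N\longrightarrow\kappa_i=O(\gamma)$$
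in probability. Similarly, the latency of the coded and repair slots of phase $j$ converges to a value between $\alpha\Delta_j$ and $\alpha\Delta_j+O(\gamma)$.

Take $\gamma$ small enough that these slots fit strictly within each phase alongside the preamble, and that
$$\kappa_i<(\theta-\alpha)\Delta_1P(\{i\})/2\qquad\text{for all }i.$$
With probability tending to one, no phase overruns, (5) ensures that there are enough source bits, and the preamble contains more than $\kappa_iN$ bits erased only at user $i$. Choose $|\Gamma_i|=\lfloor(\kappa_i-\delta_N)^+N\rfloor$, where $\delta_N\to0$ sufficiently slowly.

Now restore the superposition. Applying a basis of the left kernel of $M_i$ to the received equations gives $\kappa_iN+o(N)$ independent, uniformly random equations in $\Gamma_i$ alone. They determine $\Gamma_i$ with probability tending to one. User $i$ cancels $\Gamma_i$ and then recovers $\operatorname{rank}(M_i)$ further source bits.

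Every uncoded bit that it receives is also new. It thus recovers one source bit for all but $o(N)$ of its received channel bits, so $R_i(\theta w_i)\to\theta r_i$ on average over the shared randomness. Since (1) holds for every realization, some realization is good for all users at once. ∎

### D. Operational Significance of Theorem 4

Scaling $\mathbf r$ scales the right sides of (3) and leaves (2) unchanged. The largest feasible scale $\theta^*$ is therefore the value of one linear program. Demands $\theta\mathbf r$ with $\theta>\theta^*$ admit no point-to-point optimal codes at any packet length. If $P(\{i\})>0$ for all $i$, as it is for independent erasures with $0<\epsilon_i<1$, then those with $\theta<\theta^*$ admit them at all large packet lengths.

Theorem 4 does not decide the point $\theta=\theta^*$, which includes every feasible demand vector with a lossless user. Theorem 2 decides it when $L_K$ divides $L$ and either the $w_i$ are equal or (6) holds. We also do not show that the loss above the threshold stays bounded away from zero as $L\to\infty$.

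## V. Examples

In both examples the erasures are independent across users, as in [1], and $0<\epsilon<\epsilon'<1$. We use Wald's identity in the form
$$\Pr(\tau_i\le\sigma)=p_i\,\mathbb E\min(\sigma,\tau_i).\tag{9}$$

**Corollary 1.** Let $L=1$. Suppose that $m$ users have erasure rate $\epsilon$ and one weak user has erasure rate $\epsilon'$, with independent erasures. Then $w^+$ is achievable for all demands if and only if
$$\sum_{t\ge0}(\epsilon')^t\big[1-(1-\epsilon^t)^m\big]\le\frac1{1-\epsilon}.\tag{10}$$

*Proof.* Put $p=1-\epsilon$ and $p'=1-\epsilon'$. The left side of (10) is $\mathbb E\min(\max_{i\le m}\tau_i,\tau_{m+1})$. At $w=1/p$, condition (7) forces $\sigma\ge\max_{i\le m}\tau_i$. By (9), it also forces $\mathbb E\min(\sigma,\tau_{m+1})=1/p$. This proves necessity.

For sufficiency, time sharing reduces the problem to meeting (1) at $w=1/p$ and at $w=1/p'$. Random linear coding handles the latter.

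For the former, split the source into $B$ blocks of $n$ bits. Repeat each bit until the weak user receives it or all strong users have received it. For a random fraction of the bits, instead repeat until the weak user receives it. By (10), this fraction can be chosen so that the mean number of repetitions is $1/p$.

Let $\Gamma_b$ be the set of bits of block $b$ that reach the weak user. By (9), $|\Gamma_b|=np'/p+o(n)$ with high probability. Add a new random linear combination of $\Gamma_{b-1}$ to each transmission in block $b$, with $\Gamma_0=\varnothing$. At the end, send $\Gamma_B$ to everyone in $O(n)$ slots.

The weak user decodes forward, and the strong users decode backward. A strong user that knows $\Gamma_b$ has $n+o(n)$ equations from block $b$, and each bit of that block outside $\Gamma_b$ occurs in at least one of them. Eliminating these bits leaves $|\Gamma_{b-1}|-o(n)$ uniformly random equations in $\Gamma_{b-1}$. With $o(n)$ extra combinations of $\Gamma_{b-1}$ per block, it recovers $\Gamma_{b-1}$ and all of block $b$. Let $n\to\infty$ and then $B\to\infty$, omitting a vanishing fraction of the source to absorb the overhead. ∎

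For $m=1$, condition (10) always holds, in agreement with [2]. For $\epsilon=0.1$ and $\epsilon'=0.2$, it holds exactly when $m\le7$. Optimality can thus fail at moderate erasure rates.

**Corollary 2.** Fix any $L$. Suppose that $m$ users have erasure rate $\epsilon$ and $m$ have erasure rate $\epsilon'$, with independent erasures. If $R_i(w)\to p_iw$ for every user, then
$$w\le1+\frac{\epsilon'+\epsilon}{\epsilon'-\epsilon}\,\delta_m,\qquad\delta_m=\frac{\sqrt{\epsilon'}}{(1-\sqrt{\epsilon'})\sqrt m}.$$

*Proof.* Theorem 1 and (9) give a stopping time with $\sum_{t\ge1}\Pr(\sigma\ge t,\tau_i\ge t)=w$ for all $i$. In the class with erasure rate $x$, the fraction of users with $\tau_i\ge t$ has mean $x^{t-1}$ and variance at most $x^{t-1}/m$. Put $A(x)=\sum_{t\ge2}\Pr(\sigma\ge t)x^{t-1}$. Averaging over each class gives
$$|w-\Pr(\sigma\ge1)-A(x)|\le\delta_m,\qquad x\in\{\epsilon,\epsilon'\}.$$
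Since $A(\epsilon')\ge(\epsilon'/\epsilon)A(\epsilon)$, we obtain $A(\epsilon)\le2\epsilon\delta_m/(\epsilon'-\epsilon)$. Finally, $w\le1+A(\epsilon)+\delta_m$. ∎

Uncoded transmission is optimal for $w\le1$ without feedback. With two large classes, feedback therefore extends the range of common optimal latencies by only $O(m^{-1/2})$.

This example also separates (3) from (6). If all users have the same demand $r>1-\epsilon$, a random linear code is point-to-point optimal. For large $m$, however, no codes are optimal at all times.

## Appendix: Proof of Supporting Lemmas of Theorem 1

Fix a code and put $W=t_J$. We first symmetrize the code by applying it to a uniformly random permutation of the source. The permutation is known to all terminals and is treated as an initial pattern $Z_0$, included in every observation. This changes neither $R_i(u)$ nor $I(S;Y_{\mathcal E})$.

Let $M=N-\lceil\rho N\rceil$, $S'=(S_1,\dots,S_M)$ and $S''=(S_{M+1},\dots,S_N)$. The fictitious observer sees $G_t=(Z_t,O_t)$. Here $O_t=X_t$ with probability $\eta$ and $O_t=\star$ otherwise, according to coins independent of everything else. We put $G_0=Z_0$.

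For $n\le M$, let $\mathcal F_t$ be generated by $G_0,\dots,G_t$ and all bits of $S'$ other than $S_n$. Suppressing $n$ from the notation, define
$$\pi_t=\Pr(S_n=1\mid\mathcal F_t),\qquad q_t^b(x)=\Pr(X_t=x\mid\mathcal F_{t-1},S_n=b),\qquad\beta_t=\sum_x\sqrt{q_t^0(x)q_t^1(x)}.$$
If $\pi_{t-1}\in\{0,1\}$, set the undefined law $q_t^b$ equal to the other one. Note that $\pi_0=1/2$.

Call slot $t$ *marked* if $\beta_t\le\lambda$. This event belongs to $\mathcal F_{t-1}$. For nonempty $\mathcal E$, write $T=T(\mathcal E)$, and let $D_n$ be the event that no marked slot has its type in $\mathcal E$. Define
$$\Phi(\mathcal E)=\frac1M\sum_{n\le M}\mathbb E\big[h(\pi_T)\mathbf 1_{D_n}\big].$$
We will use the standard inequality $h(x)\le2\sqrt{x(1-x)}$.

**Lemma 3.** There is a rule with $F(\mathcal E)=1-\Phi(\mathcal E)$ for every nonempty $\mathcal E$.

*Proof.* The rule privately draws a uniform $n\le M$ and the variables generating $\mathcal F_0$. It then simulates $G_1,G_2,\dots$ as follows.

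If slot $t$ is marked, the rule transmits its bit and uses the resulting pattern as $Z_t$. Otherwise it draws $Z_t$ privately. It then chooses $O_t=o$ with probability
$$\Pr(O_t=o\mid\mathcal F_{t-1})\,\frac{h(\pi_t)}{h(\pi_{t-1})}.$$
Here $\pi_t$ depends on the past and on $o$, but not on $Z_t$. By concavity of $h$, these probabilities sum to at most one.

With the remaining probability, the simulation aborts. In that case, the rule transmits in the current phase and in every later phase until all patterns have occurred.

The ratios telescope. So the probability of following a given path through slot $T$ without aborting is its original probability times $h(\pi_T)$. The record misses $\mathcal E$ exactly when the simulation survives through slot $T$ and $D_n$ occurs. ∎

**Lemma 4.** For all $i$ and $j$,
$$1-\Phi(\Omega_{i,j})\le\lambda+\Big(1+\frac\eta{p_i}\Big)\Big(p_iu_j+\frac{p_iu_j-R_i(u_j)}\rho\Big).$$

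*Proof.* Take $\mathcal E=\Omega_{i,j}$ and $Y=Y_{\mathcal E}$. We first show that
$$H(S_n\mid Y,\mathcal F_T)\le\mathbb E[h(\pi_T)\mathbf 1_{D_n}]+\lambda.\tag{11}$$
On $D_n\in\mathcal F_T$, discard $Y$ from the conditioning. This gives the first term.

Otherwise, let $t$ be the first marked slot received by user $i$. The event that this slot is $t$ is determined by $(\mathcal F_{t-1},Z_t)$. On that event, keep only $(\mathcal F_{t-1},Z_t,X_t)$. Averaged over $X_t$, the remaining entropy of $S_n$ is at most $2\sqrt{\pi_{t-1}(1-\pi_{t-1})}\,\beta_t\le\lambda$. This proves (11).

By the symmetrization, and because conditioning reduces entropy,
$$H(S_n\mid Y,\mathcal F_T)\ge\frac{H(S''\mid S',Y,G^T)}{N-M}=1-\frac{I(S'';Y,G^T\mid S')}{N-M}.\tag{12}$$

Let $Y^{t-1}$ be the user's observation before slot $t$. The user or the observer receives each packet with probability at most $p_i+\eta$, independently of the source and the past. The chain rule gives
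$$I(S'';Y,G^T\mid S')\le(p_i+\eta)\sum_{t\le T}H(X_t\mid S',Y^{t-1})=\Big(1+\frac\eta{p_i}\Big)I(S'';Y\mid S').$$
Also,
$$I(S'';Y\mid S')=I(S;Y)-I(S';Y)\le Np_iu_j-MR_i(u_j).$$
Substitute these bounds into (12), use $N-M\ge\rho N$, and average (11) over $n$. ∎

For the last lemma, put
$$\varepsilon=\frac{N-M}{\eta W},\qquad\zeta=\frac WM\big(h(\varepsilon)+\varepsilon L\big).$$
For fixed $\eta$ and $L$, both tend to zero as $N\to\infty$ and then $\rho\to0$.

**Lemma 5.** If $\varepsilon\le1/2$, then for every nonempty $\mathcal E$ and every $\Lambda>0$,
$$\Phi(\mathcal E)\le\frac{H(S\mid Y_{\mathcal E})}M+e^{-\eta\Lambda}+\zeta+12e^{2\Lambda/\lambda}\zeta^{1/4}.$$

*Proof.* Write $Y=Y_{\mathcal E}$. We resample the packets, show that this changes little, and deduce that unmarked slots reveal almost nothing about $S_n$.

*1) Bounding the dependence on $S_n$.* Let $B_t=2\sqrt{\pi_t(1-\pi_t)}$. Bayes' rule gives
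$$\mathbb E[B_t\mid\mathcal F_{t-1}]=B_{t-1}\big(1-\eta(1-\beta_t)\big).$$
So $B_t\exp\big(\eta\sum_{s\le t}(1-\beta_s)\big)$ is a supermartingale starting at one. The event
$$E_n=D_n\cap\Big\{\sum_{t\le T}(1-\beta_t)\le\Lambda\Big\}\in\mathcal F_T$$
therefore satisfies
$$\mathbb E[h(\pi_T)\mathbf 1_{E_n}]\ge\mathbb E[h(\pi_T)\mathbf 1_{D_n}]-e^{-\eta\Lambda}.\tag{13}$$

*2) Resampling.* Let $q_t$ be the law of $X_t$ given $(S',G^{t-1})$. It equals $q_t^{S_n}$ for every $n\le M$. Given all variables defined so far, draw $\tilde X_t$ and $\hat X_t$ from $q_t$, independently of each other and across $t$. Form $\tilde Y$ and $\hat Y$ in the same way as $Y$, with the same patterns but with these packets.

The chain rule gives
$$\eta\sum_{t\le W}H(X_t\mid S',G^{t-1})=I(S'';G^W\mid S')\le N-M.$$
Any two of $X_t,\tilde X_t,\hat X_t$ differ with probability
$$\mathbb E\Big[1-\sum_xq_t(x)^2\Big]\le H(X_t\mid S',G^{t-1}).$$
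The average of these probabilities over $t\le W$ is at most $\varepsilon$. Fano's inequality, applied slot by slot, and concavity yield
$$H(Y\mid\tilde Y)\le\zeta M,\qquad H(\hat Y\mid\tilde Y)\le\zeta M.\tag{14}$$

*3) The two resamplings give similar predictions.* Write
$$a=\varphi(\tilde Y,S^{n-1})=\Pr(S_n=1\mid\tilde Y,S^{n-1}),\qquad\hat a=\varphi(\hat Y,S^{n-1}).$$
Let $\zeta_n=I(S_n;\hat Y\mid\tilde Y,S^{n-1})$. By (14), $\sum_{n\le M}\zeta_n\le\zeta M$.

By Pinsker's inequality and symmetry, both $a$ and $\hat a$ are within $\sqrt{\zeta_n}$ in mean of $\Pr(S_n=1\mid\tilde Y,\hat Y,S^{n-1})$. Hence
$$\mathbb E|a-\hat a|\le2\sqrt{\zeta_n}.\tag{15}$$

*4) On $E_n$, the prediction is nearly $\mathcal F_T$-measurable.* Given $\mathcal F_T$ and $S_n=b$, the variables $\tilde Y$ and $\hat Y$ are i.i.d. Their law $Q_b$ is the product of the $q_t^b$ over the slots with types in $\mathcal E$.

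On $E_n$, each such slot has $\beta_t>\lambda$, and therefore $\ln(1/\beta_t)\le(1-\beta_t)/\lambda$. It follows that $\sum_y\sqrt{Q_0(y)Q_1(y)}\ge e^{-\Lambda/\lambda}$. By the Cauchy–Schwarz inequality,
$$\sum_y\min(Q_0(y),Q_1(y))\ge\nu\triangleq\tfrac12e^{-2\Lambda/\lambda}.$$

On $E_n$, let $\bar Q$ be $\min(Q_0,Q_1)$ normalized to a probability law, and put $\bar a=\sum_y\bar Q(y)\varphi(y,S^{n-1})$. This is $\mathcal F_T$-measurable. Since $\bar Q\le Q_{S_n}/\nu$, inequality (15) gives
$$\mathbb E\big[|a-\bar a|\mathbf 1_{E_n}\big]\le\frac{\mathbb E|a-\hat a|}\nu\le\frac{2\sqrt{\zeta_n}}\nu.\tag{16}$$

*5) Conclusion.* Write $a_1=a$ and $a_0=1-a$, and similarly for $\bar a$. Let $\delta=\zeta^{1/4}$. The function $x\mapsto\log(\delta+x)$ is $1/(\delta\ln2)$-Lipschitz on $[0,1]$. Therefore
$$\begin{aligned}
H(S_n\mid\tilde Y,S^{n-1})&\ge\mathbb E\big[-\log(\delta+a_{S_n})\mathbf 1_{E_n}\big]\\
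&\overset{(a)}\ge\mathbb E\big[-\log(\delta+\bar a_{S_n})\mathbf 1_{E_n}\big]-\frac{3\sqrt{\zeta_n}}{\nu\delta}\\
&\overset{(b)}\ge\mathbb E\big[h(\pi_T)\mathbf 1_{E_n}\big]-\log(1+2\delta)-\frac{3\sqrt{\zeta_n}}{\nu\delta},
\end{aligned}$$
where

- (a) follows from (16), and
- (b) is Gibbs' inequality given $\mathcal F_T$, applied to the law $(\delta+\bar a_b)/(1+2\delta)$.

Averaged over $n$, the last two terms have total magnitude at most $6\zeta^{1/4}/\nu$. Together with (13), this gives
$$\frac{H(S'\mid\tilde Y)}M\ge\Phi(\mathcal E)-e^{-\eta\Lambda}-\frac{6\zeta^{1/4}}\nu.$$
Finally, (14) gives $H(S'\mid\tilde Y)\le H(S'\mid Y)+H(Y\mid\tilde Y)\le H(S\mid Y)+\zeta M$. ∎
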